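# FACETS OF STOCHASTIC NETWORK FLOW PROBLEMS WITH RELATIVELY COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic stochastic network flow problems can be written as flow problems on ADF-graphs, a class of acyclic directed hypergraphs. For nondegenerate instances with nonnegative supplies and an uncapacitated outgoing edge at every node, Estes and Ball proved that each inequality of the natural formulation is redundant or defines a facet of the integer hull. We weaken their hypothesis and strengthen their conclusion. For ADF-graphs with integral data, relatively complete recourse is enough for every facet of the linear relaxation to contain a facet of the integer hull, even if all edges are capacitated. Under the same assumptions, the integral points on each facet realize at least a $1/(2n+1)$ fraction of its width in every direction, where $n$ is the number of nodes. This order is best possible, even with two scenarios. The facet property can be lost when recourse fails by one unit at one node. Under the original hypothesis, we also obtain a bound of the same order for faces of any codimension whose defining constraints belong to one scenario.

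**Key words.** stochastic network flow, directed hypergraphs, relatively complete recourse, integer hull, facets

**AMS subject classifications.** 90C35, 90C15, 90C57

## 1. Background, contributions, and layout

A network flow polytope with integral data has integral vertices. This ceases to be true when flow must be committed to an edge before the scenario is known. One variable then enters the conservation constraints of several scenarios, and the underlying network becomes a directed hypergraph.

Integrality survives in some special cases. Uncapacitated problems are covered by the theory of Leontief substitution systems and dynamic programming polyhedra [6, 8]; see also [5]. Sufficient conditions for a multistage stochastic program to be totally unimodular are given in [12].

The closest work to ours is that of Estes and Ball [4], who identified ADF-graphs as the relevant class of hypergraphs. They studied *semi-uncapacitated* instances, in which supplies are nonnegative and each node has an outgoing edge of infinite capacity. They showed that optimizing over the integral flows of such an instance is NP-hard. Nevertheless, under mild nondegeneracy assumptions, the integer hull has the same dimension as the relaxation, and each inequality is facet-defining or redundant [4, Theorems 6.3 and 6.4]. They note that the restriction to semi-uncapacitated instances costs some generality.

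A related line of work asks when a facet of a single-scenario problem remains a facet of the deterministic equivalent. Necessary and sufficient conditions are given in [9] for a stochastic single-node flow polytope, and in [7] for stochastic mixed-integer programs, where they are shown to hold under simple recourse. We are not aware of a facet theorem for ADF-graph flows beyond the semi-uncapacitated case, or of a bound on how much of each facet the integer hull occupies. General proximity theorems [3] do not give one. They measure distance in a fixed norm, and so do not prevent the integral points of a face from lying in a smaller affine subspace.

### 1.1. Contributions

All of our theorems concern ADF-graphs with integral data. Let $P$ be the flow polytope and $n$ the number of nodes. For a face $F$ of $P$, let $F_I$ be the convex hull of its integral points.

Our main result assumes *relatively complete recourse*, meaning that feasible early decisions can always be completed. We show that if $F$ is $P$ or any facet of $P$, then

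$$F\subseteq F_I+n\,(F_I-F_I). \tag{1.1}$$

In particular $\dim F_I=\dim F$, which extends both theorems of [4] cited above (Theorems 5.3 and 6.3 below). Equality of dimensions says only that (1.1) holds with some finite factor in place of $n$. Our factor does not depend on the supplies or capacities, and it cannot be replaced by anything smaller than $(n-6)/10$ on an infinite family of two-scenario instances.

We also treat faces of higher codimension. Without any recourse assumption, one integral flow with suitable slack certifies that $\dim F_I=\dim F$ (Theorem 5.1). For semi-uncapacitated instances, (1.1) holds with factor $n/2+1$ for every nonempty face defined by constraints from one scenario (Theorem 6.4).

### 1.2. Layout

Section 2 explains the recourse assumption, and section 3 gives the formal definitions. Section 4 develops tools for following a change of flow through the hypergraph. The results on dimension are in section 5 and those on width are in section 6. Section 7 shows the limits of these results, and section 8 concludes.

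## 2. Motivation: Recourse in stochastic network flow

In the model of [4], a node represents a location, a time period, and the information available in that period. The resource present at a node must be divided among its outgoing edges. An edge may have several destinations, but it has at most one under any given scenario.

An uncapacitated outgoing edge corresponds to unlimited storage or disposal. A depot with finite storage and a finite fleet has no such edge. The usual requirement in stochastic programming is weaker: the depot should be able to handle any quantity that feasible earlier decisions can send to it. This is relatively complete recourse [2, 10].

One might try to reduce this case to the semi-uncapacitated one by adding artificial disposal edges. The original polytope then becomes a face of a larger polytope, and its facets become faces of higher codimension. The theorem of [4] does not cover such faces, and its conclusion can already fail in codimension two (Example 7.2(b)).

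## 3. Definition of flows, recourse, and network sets

An *F-graph* has a set $V$ of $n$ nodes and a finite set $E$ of edges. Each edge $h$ has an origin $o(h)\in V$ and a set of destinations $W(h)\subseteq V$. It is a *delivery edge* if $W(h)=\emptyset$. We write $E^+(v)$ for the edges with origin $v$, and $E^-(v)$ for the edges that enter $v$, that is, have $v$ as a destination.

A *path* is a sequence of edges $h_1,\dots,h_j$ with $o(h_{i+1})\in W(h_i)$. It leads from $o(h_1)$ to each node of $W(h_j)$. Write $v\prec w$ if a path leads from $v$ to $w$. An *ADF-graph* is an F-graph with the following two properties (see [4, Lemma 4.1]).

- *Acyclicity:* no node satisfies $v\prec v$.
- *Disjoint reachability:* if $w,w'$ are distinct destinations of one edge, then no node $v$ satisfies both $w\preceq v$ and $w'\preceq v$.

An *instance* consists of an ADF-graph, supplies $q_v\in\mathbb Z$ of either sign, and capacities $a_h\in\{1,2,\dots\}\cup\{\infty\}$. We write $f(S)=\sum_{h\in S}f_h$, and $\chi_h$ for the unit vector of $h$. The *load* and the *total capacity* of a node $v$ are

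$$s_v(f)=q_v+f(E^-(v)),\qquad A_v=a(E^+(v)).$$

An *allocation* of $s$ at $v$ is a vector on $E^+(v)$ with sum $s$ and entries between $0$ and the capacities. For an integer $s\in[0,A_v]$, the allocations form a nonempty integral polytope.

A set $K\subseteq V$ is a *lower set* if $v\prec w\in K$ implies $v\in K$. Let $E_K$ be the set of edges with origin in $K$. We write $f[v]$ and $f[K]$ for the restrictions of $f$ to $E^+(v)$ and $E_K$. A *partial flow* on $K$ is a point of

$$P(K)=\{f\in\mathbb R^{E_K}:\ 0\le f_h\le a_h\ \ \forall h\in E_K,\quad f(E^+(v))=s_v(f)\ \ \forall v\in K\}.$$

This set is bounded, by acyclicity. The flow polytope is $P=P(V)$, which is the polytope $\mathscr P_1$ of [4]. All faces are understood to be nonempty. A face $F$ is *spanned* if $\dim F_I=\dim F$.

Let $L(v)=\{w:w\preceq v\}$ and $L^-(v)=L(v)\setminus\{v\}$. Let $\underline s_v$ and $\overline s_v$ be the infimum and supremum of $s_v$ over $P(L^-(v))$.

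**Definition 3.1.** An instance has *relatively complete recourse* if $\underline s_v\ge0$ and $\overline s_v\le A_v$ for every node $v$.

In such an instance every partial flow extends to a flow, and every integral partial flow extends to an integral flow: choose allocations at the remaining nodes in topological order. We use this fact throughout. Semi-uncapacitated instances satisfy the definition, since they have $q\ge0$ and $A_v=\infty$ for all $v$.

A lower set $L$ is a *network set* if every edge has at most one destination in $L$. In the stochastic model, the nodes consistent with a given scenario form a network set. By disjoint reachability, $L(v)$ and $L^-(v)$ are always network sets; this observation is due to Estes and Ball [4, Lemmas 4.2 and 4.3].

For a network set $L$, add a sink and direct to it every edge of $E_L$ that has no destination in $L$. This gives an ordinary directed graph $N(L)$ on $|L|+1$ nodes, whose flow polytope is $P(L)$. In particular, Definition 3.1 can be tested by solving $2n$ ordinary network flow problems. We need two standard facts about a face $Q$ of $P(L)$; see [1, 11].

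**(N1)** Each $y\in Q$ is a convex combination of integral points $C\in Q$ with $\lfloor y\rfloor\le C\le\lceil y\rceil$. We call these points *roundings* of $y$.

**(N2)** If $C,C'\in Q$ are integral, then $C'-C$ is a sum of signed incidence vectors $\gamma$ of simple cycles of $N(L)$, each agreeing in sign with $C'-C$. Each of them satisfies $C+\gamma\in Q$.

## 4. Shifts and rules

We begin with the out-tree property of ADF-graphs (compare [4, 6, 8]), in the form that we need.

**Lemma 4.1.** *Let $T$ be a set of edges containing at most one outgoing edge of each node, and let $r$ be a node. Suppose that the origin of every edge of $T$ either is $r$ or is entered by an edge of $T$. Then every edge of $T$ is the last edge of a path in $T$ from $r$, and each node is entered by at most one edge of $T$.*

*Proof.* The first claim follows by tracing edges backward, using acyclicity.

If two edges of $T$ enter $v$, then two different paths in $T$ lead from $r$ to $v$. They have the same first edge. Let $h$ be the last edge of their longest common initial segment. For each path, take the origin of the edge following $h$, or take $v$ if there is no such edge. The two nodes obtained are destinations of $h$, and both are $\preceq v$. They are distinct: different edges of $T$ have different origins, and the origin of an edge on a path to $v$ is not $v$. This contradicts disjoint reachability. ∎

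A *shift* on a lower set $K$ is a vector $d\in\{0,\pm1\}^{E_K}$ such that

- $d(E^+(v))=d(E^-(v))$ for all $v\in K$;
- $d[r]=\chi_h-\chi_{h'}$ for one node $r\in K$, called the *root*, and distinct $h,h'\in E^+(r)$;
- $d[v]$ has at most one nonzero entry for every other $v\in K$.

Thus a shift moves one unit between two edges at the root and passes on the consequences. Lemma 4.1 applies separately to its positive edges and to its negative edges. Hence

$$|d(E^-(v))|\le1\qquad\text{whenever }L^-(v)\subseteq K. \tag{4.1}$$

A *rule* $\mu$ assigns a probability vector $\mu_v$ on $E^+(v)$ to each node that has an outgoing edge. A rule is *pure* if it selects a single edge at each such node. For $d\in\mathbb R^{E_K}$, let $\Lambda^K_\mu d$ be the unique vector $x\in\mathbb R^E$ with

$$x[K]=d,\qquad x[v]=x(E^-(v))\,\mu_v\quad\forall v\notin K.$$

Equations involving $\mu_v$ are vacuous at nodes without outgoing edges. The map $\Lambda^K_\mu$ is linear.

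**Lemma 4.2.** *Let $L$ be a lower set and $\mu$ a rule.*

*(a) The map $\Lambda^L_\mu$ is a convex combination of maps $\Lambda^L_X$ with $X$ pure.*

*(b) Fix a topological order that begins with $L$, and let $K_v$ be the set of nodes up to and including $v$. For $d\in\mathbb R^E$, put $\delta_v=d[v]-d(E^-(v))\mu_v$, extended by zero to $E_{K_v}$. Then*

$$d=\Lambda^L_\mu\, d[L]+\sum_{v\notin L}\Lambda^{K_v}_\mu\delta_v. \tag{4.2}$$

*Proof.* (a) Let $X$ select an edge at each node $v$ with distribution $\mu_v$, independently. The quantity entering $v$ depends only on selections at earlier nodes, so it is independent of the selection at $v$. Therefore $\mathbb E\,\Lambda^L_X$ satisfies the recursion that defines $\Lambda^L_\mu$.

(b) The two sides agree on $E_L$. Both satisfy $x[v]=x(E^-(v))\mu_v+\delta_v$ for all $v\notin L$, and this recursion determines the remaining coordinates. ∎

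The next lemma says that a shift can be continued along any prescribed edges, capacitated or not.

**Lemma 4.3.** *Assume relatively complete recourse. Let $B,B'$ be integral partial flows on $K$ such that $B'-B$ is a shift, and let $X$ be a pure rule. Then $B$ and $B'$ extend to integral flows $g$ and $g'$ with $g'-g=\Lambda^K_X(B'-B)$.*

*Proof.* Let $v$ be a minimal node outside $K$. Its loads under $B$ and $B'$ are integers in $[0,A_v]$, and by (4.1) they differ by at most one. If they are equal, use the same integral allocation for both.

Otherwise the loads are $s$ and $s+1$, in some order. Since $s\le A_v-1$, some integral allocation of $s$ leaves a unit of spare capacity on the edge selected by $X$. Use it for the smaller load, and add one unit on that edge for the larger load.

In both cases the new difference is a shift on $K\cup\{v\}$ that agrees with $\Lambda^K_X(B'-B)$. Continue in this way through the remaining nodes. ∎

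## 5. Facet-defining inequalities

### 5.1. Faces with a robust flow

This subsection makes no recourse assumption. Consider a face

$$F=\{f\in P:\ f_h=b_h\ \ \forall h\in S\},$$

where each $b_h$ is $0$ or the finite capacity $a_h$. Call the edges outside $S$ *free*. On $F$, the load of $v$ lies between

$$\alpha_v=b(E^+(v)\cap S)\qquad\text{and}\qquad\beta_v=\alpha_v+a(E^+(v)\setminus S).$$

An integral flow $z\in F$ is *robust* if, for every node $v$,

$$s_v(z)=\alpha_v\ \Rightarrow\ \underline s_v\ge\alpha_v,\qquad\qquad s_v(z)=\beta_v\ \Rightarrow\ \overline s_v\le\beta_v .$$

In words, $z$ keeps one unit of slack at each limit that earlier decisions could violate.

**Theorem 5.1.** *In any instance, a face that contains a robust integral flow is spanned.*

*Proof.* Let $z\in F$ be robust, and let $Z$ be the set of integral $g\in F$ for which $g-z$ is a shift.

We first prove an extension property. Let $B$ be an integral partial flow on $K$ that takes the prescribed values on $S\cap E_K$, and suppose that $B-z[K]$ is a shift. Let $v$ be a minimal node outside $K$. By (4.1) there are three cases.

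- If $s_v(B)=s_v(z)$, use the allocation $z[v]$.
- If $s_v(B)=s_v(z)+1$, then $s_v(z)<\beta_v$ by robustness. Some free edge of $E^+(v)$ is therefore unsaturated in $z$. Add one unit to $z[v]$ on any such edge.
- If $s_v(B)=s_v(z)-1$, then $s_v(z)>\alpha_v$ by robustness. Some free edge of $E^+(v)$ is therefore positive in $z$. Remove one unit from $z[v]$ on any such edge.

Repeating this step extends $B$ to a member of $Z$.

Let $U$ be the linear space parallel to the affine hull of $F$, and let $U_0\subseteq U$ be the span of $\{g-z:g\in Z\}$. Fix a topological order. We show by induction that $U$ and $U_0$ have the same projection onto $E_K$ for every initial segment $K$. Taking $K=V$ then proves the theorem.

Suppose that the claim holds for $K$, let $v$ be the next node, and let $d\in U$. After subtracting an element of $U_0$, we may assume that $d[K]=0$. Then $d[v]$ is supported on free edges and has sum zero. We may assume $d[v]\ne0$. Then $f[v]$ is not constant on $F$, so $s_v$ is neither identically $\alpha_v$ nor identically $\beta_v$ on $F$.

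For free edges $h,h'\in E^+(v)$, write $h\sim h'$ if some element of $U_0$ vanishes on $E_K$ and equals $\chi_h-\chi_{h'}$ on $E^+(v)$. This is an equivalence relation, and it suffices to show that it has only one class.

Suppose first that $\alpha_v<s_v(z)<\beta_v$. If $h$ is unsaturated and $h'\neq h$ is positive in $z$, we can move a unit from $h'$ to $h$ and apply the extension property. Hence $h\sim h'$. Among the free edges at $v$, at least one is unsaturated, at least one is positive, and each is of at least one of these two kinds. So there is only one class.

Suppose next that $s_v(z)=\alpha_v$. Then $s_v$ is not constant on $F$. It depends only on coordinates in $E_K$, so the induction hypothesis gives $g\in Z$ with $s_v(g)\ne s_v(z)$. Necessarily $s_v(g)=\alpha_v+1$. By Lemma 4.1 the root of $g-z$ lies in $K$, so $g[K]-z[K]$ is a shift. All free edges at $v$ are unsaturated in $z$. For each of them, say $h$, the extension property gives $g^h\in Z$ with $g^h[K]=g[K]$ and $g^h[v]=z[v]+\chi_h$. The vector $g^h-g^{h'}\in U_0$ shows that $h\sim h'$.

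If $s_v(z)=\beta_v$, the same argument applies with $s_v(g)=\beta_v-1$ and $g^h[v]=z[v]-\chi_h$. ∎

### 5.2. Facets under relatively complete recourse

Two normalizations will be useful. First, replace each infinite capacity by a positive integer larger than every $\overline s_v$. This changes no polytope $P(K)$, and it preserves relatively complete recourse.

Second, once capacities are finite, consider the instance with supplies $A_v-q_v-a(E^-(v))$. The map $f\mapsto a-f$ takes the partial flows of the original instance onto those of the new one, and it replaces each load $s_v$ by $A_v-s_v$. This *complementation* preserves integrality, relatively complete recourse, dimensions, and inclusions of the form (1.1).

**Lemma 5.2.** *Assume relatively complete recourse and finite capacities, and let $F$ be a facet of $P$. After complementing if necessary, there is an edge $e$ with origin $u$ such that $F=\{f\in P:f_e=a_e\}$ and*

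$$\overline s_u>a_e\qquad\text{or}\qquad\underline s_u=\overline s_u=a_e. \tag{5.1}$$

*Proof.* Among the bound inequalities that define $F$, choose one whose edge $e$ has a $\prec$-minimal origin $u$. After complementing if necessary, it is $f_e\le a_e$. Then $s_u\ge a_e$ on $F$.

Suppose that (5.1) fails. Then $s_u=\overline s_u=a_e$ on $F$, and $s_u$ is not constant on $P(L^-(u))$. Its maximizers form a proper face of $P(L^-(u))$. Hence some bound on an edge with origin in $L^-(u)$ is tight at all these maximizers, but not on all of $P(L^-(u))$. This bound is tight on $F$. It is not tight on all of $P$, because partial flows extend. It therefore defines $F$, contrary to the choice of $u$. ∎

**Theorem 5.3.** *If an instance has relatively complete recourse, then $P$ and all of its facets are spanned. Consequently, each inequality of the formulation holds with equality on all of $P$, is redundant, or defines a facet of $P_I$.*

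*Proof.* Integral flows exist, and with $S=\emptyset$ each of them is robust. So $P$ is spanned by Theorem 5.1.

Let $F$ be a facet, normalized as in Lemma 5.2, and take $S=\{e\}$. By (N1), some integral partial flow on $L^-(u)$ attains $\overline s_u$. Extend it by an integral allocation at $u$ that saturates $e$, and then to an integral flow $z\in F$. The first robustness condition at $u$ follows from (5.1). All other robustness conditions follow from Definition 3.1. Thus $F$ is spanned, and $F_I$ is a facet of $P_I$.

Finally, an irredundant inequality that is not tight on all of $P$ defines a facet of $P$ [11, Chapter 8]. ∎

*Remark 5.4.* In the setting of [4], one flow uses no capacitated edge, and the nondegeneracy assumptions ensure that each edge is positive in some flow. No inequality is then tight on all of $P$. The conservation equations are independent, since choosing one outgoing edge per node gives a triangular submatrix. Theorem 5.3 therefore gives $\dim P_I=|E|-n$ and the facet-or-redundant property, which are Theorems 6.3 and 6.4 of [4].

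## 6. Width of faces

Throughout this section the instance has relatively complete recourse. Let $L$ be a network set, possibly empty, and let $Q$ be a face of $P(L)$. Put

$$F=\{f\in P:f[L]\in Q\},\qquad D=F_I-F_I.$$

The set $F_I$ is nonempty by (N1). Hence $D$ is convex and symmetric, and it contains $0$. Fix a topological order that begins with $L$.

Suppose that $K\supseteq L$ is a lower set, and that $B,B'$ are integral partial flows on $K$ whose restrictions to $L$ lie in $Q$. Lemmas 4.3 and 4.2(a) show that

$$B'-B\text{ is a shift}\quad\Longrightarrow\quad\Lambda^K_\mu(B'-B)\in D\ \text{ for every rule }\mu. \tag{6.1}$$

Our plan is to write the difference between a vertex of $F$ and an integral flow as a combination of such vectors with small total weight.

For a vector $d$ and a node $v$, let $\sigma^+_v(d)$ and $\sigma^-_v(d)$ be the sums of the positive and negative parts of $d[v]$. Define

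$$\phi_v(d)=\min\{\sigma_v^+(d),\sigma_v^-(d)\}\le\tfrac12\|d[v]\|_1 .$$

### 6.1. Rounding outside a network set

We will use the following condition on $F$.

**(A)** If $v\notin L$ has at least two outgoing edges and some point of $F$ satisfies $0<s_v<A_v$, then some integral point of $F$ does so too.

**Lemma 6.1.** *Assume (A). Let $f\in F$ have $k'$ fractional coordinates outside $E_L$, and let $B\in Q$ be integral. Then there are an integral $g\in F$ and a rule $\mu$ such that*

$$g-f\in\Lambda^L_\mu(B-f[L])+\tfrac{k'}2D.$$

*Proof.* Put $g[L]=B$ and treat the other nodes in order. At a node $v$, the load $s=s_v(g)$ is an integer in $[0,A_v]$. Choose an integral allocation $g[v]$ of $s$ as follows, where the sums are over $E^+(v)$.

- If $s\le\sum\lfloor f_h\rfloor$, take $g[v]\le\lfloor f[v]\rfloor$.
- If $s\ge\sum\lceil f_h\rceil$, take $g[v]\ge\lceil f[v]\rceil$.
- Otherwise take $\lfloor f[v]\rfloor\le g[v]\le\lceil f[v]\rceil$.

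Let $d=g-f$. In the first two cases $\phi_v(d)=0$. In the third, $\phi_v(d)$ is at most half the number of fractional entries of $f[v]$. Thus $\sum_{v\notin L}\phi_v(d)\le k'/2$.

Fix $v\notin L$, and write $d[v]=d^+-d^-$, where the positive and negative parts have sums $\sigma^+$ and $\sigma^-$. If $d[v]=0$, choose $\mu_v$ arbitrarily. Otherwise let $\mu_v=d^+/\sigma^+$ if $\sigma^+\ge\sigma^-$, and let $\mu_v=d^-/\sigma^-$ if not. Conservation gives $d(E^-(v))=\sigma^+-\sigma^-$. So the vector $\delta_v$ of Lemma 4.2 is zero when $\phi_v(d)=0$, and otherwise

$$\delta_v=\phi_v(d)\left(\frac{d^+}{\sigma^+}-\frac{d^-}{\sigma^-}\right).$$

The vector in parentheses is a convex combination of vectors $\chi_h-\chi_{h'}$ with distinct $h,h'\in E^+(v)$.

Suppose that $\phi_v(d)>0$. Then one edge at $v$ is unsaturated in $f$ and another is positive in $f$. By (A), some integral $z\in F$ has $0<s_v(z)<A_v$. Take any distinct $h,h'\in E^+(v)$. Since $0\le s_v(z)-1\le A_v-2$, there is an integral allocation $x$ of $s_v(z)-1$ that leaves spare capacity on both $h$ and $h'$. Use $z$ at the nodes before $v$, and use either $x+\chi_h$ or $x+\chi_{h'}$ at $v$. This gives two integral partial flows on $K_v$ that differ by a shift. By (6.1), $\Lambda_\mu^{K_v}(\chi_h-\chi_{h'})\in D$.

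It follows that $\Lambda^{K_v}_\mu\delta_v\in\phi_v(d)D$ for every $v\notin L$. Summing in (4.2) completes the proof. ∎

### 6.2. Walking along a facet

In this subsection, let $F$, $e$, and $u$ be as in Lemma 5.2. Take $L=L(u)$ and $Q=\{y\in P(L):y_e=a_e\}$.

Sending one unit around a cycle of $N(L)$ may change a load outside $L$ by many units, so (6.1) does not apply to cycles. We must instead move by shifts, without leaving $Q$. Call an integral point $B\in Q$ *deep* if $s_u(B)>a_e$, or if the second alternative of (5.1) holds.

**Lemma 6.2.** *Let $B,C\in Q$ be integral, with $B$ deep. Then $C$ can be transformed into $B$ by adding at most $\frac12\|B-C\|_1$ shifts on $L$, with all intermediate points in $Q$.*

*Proof.* Put $\Phi(d)=\sum_{v\in L}\phi_v(d)$, so that $0\le\Phi(d)\le\frac12\|d\|_1$. Suppose that $d=B-C\ne0$. It suffices to find $C'\in Q$ such that $C'-C$ is a shift and $\Phi(B-C')\le\Phi(d)-1$. Note that $d_e=0$.

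We first choose a root $r$ and edges $h,h'\in E^+(r)$ with $d_h>0>d_{h'}$.

*Case 1: $s_u(C)>a_e$, or $\underline s_u=\overline s_u=a_e$.* Let $r$ be the first node with $d[r]\ne0$. The entries of $d[r]$ sum to zero, so $h$ and $h'$ exist.

*Case 2: $s_u(C)=a_e<s_u(B)$.* Some edge entering $u$ has $d>0$. Trace such edges backward until reaching a node $r$ that is entered by no edge with $d>0$. This gives a path $R$ from $r$ to $u$ on which $d>0$. Let $h$ be its first edge. Since $d(E^+(r))=d(E^-(r))\le0$, an edge $h'$ exists.

Starting from $C$, add one unit to $h$ and remove one from $h'$. Then treat the later nodes $v\in L$ in order. By (4.1) the load of $v$ has changed by at most one, and by recourse the new load lies in $[0,A_v]$.

- If the load is unchanged, keep $C[v]$.
- If the load has risen, add a unit to an outgoing edge with $d>0$ if there is one, and otherwise to any unsaturated outgoing edge. In Case 2, use the outgoing edge on $R$ whenever $v$ has one.
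- If the load has fallen, remove a unit from an outgoing edge with $d<0$ if there is one, and otherwise from any positive outgoing edge other than $e$.

The edge $e$ is never changed. Recourse guarantees that each step is possible, except perhaps when the load of $u$ falls.

In Case 1, the load of $u$ can fall only if $s_u(C)>a_e$, and then $u$ has a positive outgoing edge other than $e$.

In Case 2, the load of $u$ does not fall. If the last edge of $R$ is increased, this holds because at most one decreased edge enters $u$. Otherwise some inner node $w$ of $R$ is entered by an increased edge and has unchanged load. A decreased edge then also enters $w$, and none leaves it. The decreased edges form a single directed path in $N(L)$. That path ends at $w\prec u$, so it does not enter $u$.

We obtain an integral point $C'\in Q$ for which $C'-C$ is a shift. On passing from $B-C$ to $B-C'$, both $\sigma_r^+$ and $\sigma_r^-$ fall by one. At any other node where a unit is added, either $\sigma_v^+$ falls and $\sigma_v^-$ is unchanged, or $\sigma_v^+$ is zero and remains zero. The symmetric statement holds where a unit is removed. Hence $\phi_r$ falls by one and no $\phi_v$ increases. ∎

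### 6.3. The width theorem

The *width* of a polytope $G$ in a direction $c$ is $w_c(G)=\max_{x\in G}c^\top x-\min_{x\in G}c^\top x$.

**Theorem 6.3.** *Consider an instance with $n$ nodes and relatively complete recourse. Let $F$ be $P$ or a facet of $P$. Then*

$$F\subseteq F_I+n\,(F_I-F_I).$$

*In particular, $w_c(F)\le(2n+1)\,w_c(F_I)$ for every $c\in\mathbb R^E$.*

*Proof.* Make all capacities finite. If $F=P$, take $L=\emptyset$. If $F$ is a facet, take $L$ and $Q$ as in subsection 6.2. When $L=V$, (N1) gives $F=F_I$, so we may assume that $|L|+1\le n$.

We first verify (A). If it fails at $v$, then every integral $g\in F$ has $g[v]=0$ or $g[v]=a[v]$. Since $F$ is spanned by Theorem 5.3, $f[v]$ is a multiple of $a[v]$ for every $f\in F$. However, some $f\in F$ has $0<s_v(f)<A_v$, and $v$ has at least two outgoing edges. This load has an allocation that is not a multiple of $a[v]$. Use $f$ before $v$, use this allocation at $v$, and extend to a flow. The result lies in $F$, a contradiction.

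By convexity, it suffices to prove the inclusion for a vertex $f$ of $F$. Let $k$ and $k'$ be the numbers of fractional coordinates of $f$ inside and outside $E_L$. These coordinates lie strictly between their bounds, so their columns in the $n$ conservation equations are linearly independent. Thus $k+k'\le n$. If $F=P$, Lemma 6.1 now finishes the proof.

Let $F$ be a facet, put $y=f[L]$, and let $C_0$ be a rounding of $y$. If $C_0$ is deep, put $B=C_0$. Otherwise $s_u(C_0)=a_e<\overline s_u$. As in the proof of Theorem 5.3, some integral $z\in Q$ has $s_u(z)=\overline s_u$. Apply (N2) to $z-C_0$. One of the resulting cycle vectors $\gamma$ increases the load of $u$, and we put $B=C_0+\gamma$.

In either case $B$ is deep and $\|B-C_0\|_1\le|L|+1\le n$. Every rounding $C$ of $y$ therefore satisfies $\|B-C\|_1\le k+n$. By Lemma 6.2 and (6.1), $\Lambda^L_\mu(B-C)\in\frac{k+n}2D$ for every rule $\mu$. Averaging over the roundings with (N1) gives

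$$\Lambda^L_\mu(B-y)\in\tfrac{k+n}2D\qquad\text{for every rule }\mu.$$

Lemma 6.1 now provides an integral $g\in F$ with $g-f\in\frac{k+n+k'}2D\subseteq nD$. Since $D$ is symmetric, $f\in F_I+nD$.

The bound on widths follows from $w_c(D)=2w_c(F_I)$. ∎

### 6.4. Single-scenario faces

In the setting of [4], any number of constraints from one scenario may be made tight at once.

**Theorem 6.4.** *Consider a semi-uncapacitated instance with $n$ nodes, and let $L$ be a network set. Let $F$ be a nonempty face of $P$ obtained by making any collection of bounds on edges of $E_L$ tight. Then*

$$F\subseteq F_I+\left(\tfrac n2+1\right)(F_I-F_I).$$

*In particular, $F$ is spanned.*

*Proof.* Let $Q$ be the face of $P(L)$ given by the same bounds. Let $X$ be a pure rule that selects only uncapacitated edges.

Since $A_v=\infty$, condition (A) follows from this claim: if $v\notin L$ has positive load at some $f\in F$, then it has positive load at some integral point of $F$. We prove the claim by induction along the order. If $q_v>0$, any integral point will do. Otherwise some edge $h$ entering $v$ has $f_h>0$. If $h\in E_L$, extend a rounding of $f[L]$ that is positive on $h$. If $h\notin E_L$, induction gives an integral point with positive load at $o(h)$. Reallocate that load, putting one unit on $h$ and the rest on the edge selected by $X$, and extend to an integral flow. This proves the claim.

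Let $f$ be a vertex of $F$, and define $y$, $k$, and $k'$ as in the preceding proof. By (N1), $y$ is the mean of a random rounding. A coordinate with fractional part $\theta$ has expected absolute error $2\theta(1-\theta)\le\frac12$. So some rounding $B$ has $\|B-y\|_1\le k/2$. For any rule $\mu$,

$$\Lambda^L_\mu(B-y)=\Lambda^L_X(B-y)+\sum_{h\in E_L}(B_h-y_h)\,(\Lambda^L_\mu-\Lambda^L_X)\chi_h. \tag{6.2}$$

For $C\in Q$, let $\widehat C\in F$ be the extension in which every node outside $L$ sends its whole load along $X$. The map $C\mapsto\widehat C$ is affine, has linear part $\Lambda^L_X$, and preserves integrality. Hence $\widehat y\in F_I$, and the first term on the right of (6.2) is $\widehat B-\widehat y\in D$.

Now suppose that $B_h\ne y_h$. Then $y_h$ is fractional, so some rounding $C$ has $C_h\ge1$. Because $q\ge0$, we have $\widehat C\ge\Lambda^L_X\chi_h$. For a pure rule $Y$, Lemma 4.1 applied to the support of $\Lambda^L_Y\chi_h$ shows that this is a $0/1$ vector. Consider

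$$\widehat C+(\Lambda^L_Y-\Lambda^L_X)\chi_h .$$

This vector is integral and nonnegative, equals $C$ on $E_L$, and satisfies conservation. It puts at most one unit on each capacitated edge outside $E_L$. It therefore lies in $F$, and $(\Lambda^L_Y-\Lambda^L_X)\chi_h\in D$. By Lemma 4.2(a), the same holds with $\mu$ in place of $Y$.

Thus the vector (6.2) lies in $(1+k/2)D$ for every $\mu$. Lemma 6.1 and the bound $k+k'\le n$ complete the proof. ∎

## 7. Limits of the results

In the following examples, $(v,W)$ denotes an edge with origin $v$ and destination set $W$. Supplies are zero and edges are uncapacitated unless stated otherwise.

**Example 7.1 (the factor must be linear in $n$).** For $i=1,\dots,m$, take nodes $p_i,r_i,u_i,u_i',v_i$, where $p_i$ and $r_i$ have supply one. Add one more node $u$, so that $n=5m+1$. The edges are as follows.

- Node $p_i$ has the edges $(p_i,\{u_i,v_i\})$ and $(p_i,\{u_i'\})$, with flows $x_i$ and $1-x_i$.
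- Node $r_i$ has the edges $(r_i,\{u_i\})$ and $(r_i,\{u_i',v_i\})$, with flows $y_i$ and $1-y_i$.
- Each of $u_i$ and $u_i'$ has a delivery edge, and an edge of capacity one to $u$.
- Node $v_i$ has two delivery edges $h_i,h_i'$, each of capacity one.
- Node $u$ has two delivery edges, one of which, $e$, has capacity $2m-1$.

This is an ADF-graph. It is covered by the two network sets $L(u)$ and $\{p_i,r_i,v_i:1\le i\le m\}$, which represent two scenarios with a common first stage. The loads of $u_i$, $u_i'$, and $v_i$ are $x_i+y_i$, $2-x_i-y_i$, and $1+x_i-y_i$. The last lies in $[0,2]$, so recourse is relatively complete. The inequality $f_e\le2m-1$ is irredundant and is not tight on all of $P$, so it defines a facet $F$.

Let $c^\top f=\sum_i(f_{h_i}-f_{h_i'})$. If all $x_i$ and $y_i$ equal $\frac12$, then $2m$ units can reach $u$ and each $v_i$ has load one. Hence $c^\top f$ takes the values $m$ and $-m$ on $F$.

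Now consider an integral point of $F$. If $x_i\ne y_i$, then $v_i$ has load $0$ or $2$, and the $i$th term of $c^\top f$ is zero. If $x_i=y_i$, then $u_i$ and $u_i'$ together send at most one unit to $u$. Since $u$ needs $2m-1$ units, this happens for at most one $i$. Thus $|c^\top f|\le1$ on $F_I$.

It follows that $w_c(F)\ge\frac{n-1}5\,w_c(F_I)$. Moreover, $F\subseteq F_I+\lambda(F_I-F_I)$ forces $m\le1+2\lambda$, that is, $\lambda\ge(n-6)/10$.

The same instance shows that relatively complete recourse is not enough for Theorem 6.4. Saturating all edges that enter $u$ defines a face by constraints from $L(u)$. On this face $c^\top f$ still takes the values $\pm m$, but it vanishes at every integral point.

**Example 7.2 (recourse and codimension).** Take nodes $p,r,u,v$, where $p$ and $r$ have supply one. Node $p$ has a delivery edge and the edge $(p,\{u,v\})$, which carries flow $x$. Node $r$ has the edges $(r,\{u\})$ and $(r,\{v\})$, with flows $y$ and $1-y$. Then $s_u=x+y$ and $s_v=1+x-y$. We complete the instance in two ways.

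(a) Give $u$ one delivery edge and $v$ two delivery edges, all of capacity one. Recourse fails only at $u$, where $\overline s_u=A_u+1$. The capacity constraint at $u$ is $x+y\le1$, which is irredundant. There are four integral flows: one with $(x,y)=(1,0)$, one with $(x,y)=(0,1)$, and two with $(x,y)=(0,0)$. They are affinely independent, and only two of them satisfy $x+y=1$. The constraint is therefore not facet-defining for $P_I$.

(b) Give each of $u$ and $v$ one uncapacitated delivery edge and one delivery edge of capacity one. The instance is semi-uncapacitated, and $\dim P=4$. The face on which both capacitated edges are saturated is the triangle with vertices $(x,y)=(1,0)$, $(1,1)$, and $(\frac12,\frac12)$. It has codimension two and contains only two integral points, so it is not spanned.

**Example 7.3 (disjoint reachability).** Let $p$ have supply one, a delivery edge, and an edge $(p,\{w,w'\})$ with flow $x$. Let each of $w$ and $w'$ have a single edge, leading to $u$. Give $u$ two delivery edges, one of which, $e$, has capacity one. This F-graph is acyclic and semi-uncapacitated, but it lacks disjoint reachability. Its flow polytope is given by $0\le x\le1$ and $0\le f_e\le\min\{1,2x\}$. The integral points are $(x,f_e)=(0,0)$, $(1,0)$, and $(1,1)$. So $f_e\le1$ is irredundant but not facet-defining.

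## 8. Conclusion

For ADF-graph flow problems with integral data, the facet property found by Estes and Ball follows from relatively complete recourse alone. Under that assumption, each facet of the relaxation is at most $2n+1$ times as wide as its integer hull in any direction, and the linear order cannot be improved. For semi-uncapacitated instances, a bound of the same order holds for all faces defined within one scenario.

Two quantitative questions remain open. The best factor in (1.1) lies between roughly $n/10$ and $n$, and we have not determined the constant. Also, Example 7.1 uses nodes at which all outgoing edges are capacitated, so a sublinear factor may hold for semi-uncapacitated instances.
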